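# The Cost of Kernel Learning with Lipschitz Losses: Multilevel Leverage Scores and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a convex Lipschitz loss, about $d$ features sampled from leverage scores suffice for excess risk $1/\sqrt N$, where $d$ is the degrees of freedom at regularization $1/N$. Existing methods evaluate each feature on each of the $N$ examples, at cost $Nd$. We show that this product can be avoided, and we determine the minimax number of evaluations up to logarithmic factors. For every spectral profile it is $N(1+\max_{1/N\le\lambda\le1}\lambda\deg_\lambda^2)$, whether the learner evaluates random features or the kernel itself. Under polynomial eigenvalue decay this equals $N+d^2$, so polylogarithmically many evaluations per example suffice once the eigenvalues decay quadratically. The algorithm runs in polynomial time and needs no smoothness, noise, or source condition. With kernel evaluations and faster decay, the total running time can also be made nearly linear.

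## I. Introduction

Kernel methods learn nonlinear predictors by convex optimization, but forming the kernel matrix of $N$ examples takes $N^2$ evaluations. Random features [2], [3] replace it with an $N\times M$ design matrix, and much subsequent work asks how small $M$ can be without harming generalization.

For Lipschitz losses, the known answer relies on *data-dependent* sampling. Bach [4] showed that roughly $d=\deg_{1/N}$ features drawn from leverage scores preserve the $1/\sqrt N$ rate. The ideal scores involve an unknown operator, so Shahrampour and Kolouri [1] and Li et al. [7] analyzed scores estimated from a finite pool of features and inputs. Della Vecchia et al. [8] obtained the corresponding guarantee for the Nyström method.

The purpose of reducing $M$ is to reduce computation, and *two costs remain*: (i) scoring the pool, and (ii) filling in the $N\times d$ design matrix. Cesa-Bianchi et al. [9] proved that, without spectral assumptions, order $N^2$ kernel evaluations are needed for accuracy $1/\sqrt N$. This leaves open the case for which leverage scores were designed. *How many evaluations does learning require when the spectrum decays?*

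We answer this question up to logarithmic factors (Theorems 1 and 2). For eigenvalues $\sigma_i\asymp i^{-\alpha}$ with $\alpha>1$, the answer is $N+N^{2/\alpha}$. The methods above use at least $N^{1+1/\alpha}$ evaluations, which is polynomially more for every $\alpha>1$. For $\alpha\ge8$ we also obtain nearly linear total time (Theorem 3).

Our algorithm arranges features in levels of increasing resolution, and evaluates the finer levels on fewer examples. The difficulty is that for a nonsmooth loss, a tiny correction to a prediction can flip the subgradient. The variance of the fine levels therefore does not decay. We damp the corrections so that this noise is accompanied by slack in the subgradient inequality, and we use a second-order update that exploits the slack.

## II. Problem Formulation

**Preliminaries:** We write $[n]=\{1,\dots,n\}$ and use $\preceq$ for the positive semi-definite order. The letters $C,c$ denote absolute constants. The target accuracy is $\varepsilon\in(0,1/2]$, and both $\tilde O(\cdot)$ and $\lesssim$ hide powers of $\log(1/\varepsilon)$. Time is counted in arithmetic operations, with unit cost for sampling and for evaluating a kernel, feature, loss, or subgradient.

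### A. Supervised Learning

The learner draws i.i.d. examples $(x,y)$ with input marginal $p$. The risk is $R(f)=\mathbb E\,L(f(x),y)$, and we assume $\mathbb E|L(0,y)|<\infty$. Let $\mathcal B$ be the unit ball of the separable reproducing kernel Hilbert space of a kernel $k$. The *excess risk* of $\hat f$ is $R(\hat f)-\inf_{f\in\mathcal B}R(f)$. Other radii reduce to this case by rescaling.

### B. Kernels and Random Features

The learner sees labels, but accesses inputs only through one of two oracles.

- The *kernel oracle* returns $k(x,x')$ for sampled inputs. The output is a finite linear combination of functions $k_{x_i}=k(x_i,\cdot)$.
- The *feature oracle* applies when $k(x,x')=\int_\Omega\phi(x,\omega)\phi(x',\omega)\,d\tau(\omega)$ for a probability measure $\tau$. The learner may draw $\omega\sim\tau$ and request $\phi(x,\omega)$. The output is a finite linear combination of functions $\phi(\cdot,\omega_m)$.

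Each request is one *evaluation*. We write $\phi_x=\phi(x,\cdot)$ and $\phi_\omega=\phi(\cdot,\omega)$. We denote by $\Sigma$ the integral operator of $k$ on $L^2(p)$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$.

### C. Sampling Based on Multilevel Leverage Scores

To describe the algorithms, take $\varepsilon=2^{-J}$, $\lambda_j=4^{-j}$, and $\Lambda=CJ^3$ with $C$ a large integer. Algorithm 1 scores inputs against sampled features, and features against sampled inputs. Its simpler counterpart for the kernel oracle is in Appendix B.

> **Algorithm 1: Multilevel leverage score sampling**
>
> Set $\hat q_0\equiv1$. Let $\tau_0$ and $p_0$ be the empirical measures of $\Lambda$ draws from $\tau$ and $p$. For $j=1,\dots,J$:
>
> 1. Draw $\Lambda4^j$ candidates $\omega\sim\tau$. Keep each with probability $\hat q_{j-1}(\omega)$ and give it weight $1/(\Lambda4^j\hat q_{j-1}(\omega))$. Call the resulting measure $\tau_j$. Independently, form $p_j$ from inputs in the same way.
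> 2. Let $\nu_j=(\tau_{j-1}+\tau_j)/2$. On the finite-dimensional space $L^2(\nu_j)$, set
> $$\hat G_j=\int\phi_x\otimes\phi_x\,dp_j(x),\qquad \psi_j(x)=\sqrt{\lambda_j}\,(\hat G_j+\lambda_j)^{-1/2}\phi_x .$$
> 3. Set $\hat q_j(x)=\min\{\hat q_{j-1}(x),\ \tfrac12(1+\tfrac1J)\hat q_{j-1}(x)+\|\psi_j(x)\|^2\}$. Define $\hat q_j(\omega)$ by exchanging the roles of inputs and features in Steps 2 and 3.
>
> **Output:** The blocks $\psi_1,\dots,\psi_J$.

Step 1 is carried out *lazily*. For each candidate we draw $U$ uniformly from $[0,1]$, compute $\hat q_1\ge\hat q_2\ge\cdots$ in order, and reject as soon as a value falls below $U$.

### D. Multilevel Training

Let $z_j=(\psi_1,\dots,\psi_j,0,\dots,0)$ and $z_0=0$. For a width parameter $V\ge1$, define
$$w_0=1,\qquad w_i(x)=V+\sum_{l\le i}\sqrt{V2^l}\,\|\psi_l(x)\|\ \ (i\ge1),\qquad \pi_j(x)=\min_{0\le i<j}2^{-i}w_i(x).$$
Let $i_j$ be the smallest minimizing index. The probability $\pi_j$ depends only on blocks before the $j$-th. The Huber function $H_{\eta,\delta}(r)$ equals $\eta r^2/2$ if $\eta|r|\le\delta$, and $\delta|r|-\delta^2/(2\eta)$ otherwise.

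> **Algorithm 2: Multilevel training**
>
> **Input:** Blocks $\psi_j$, a width $V$, and a radius $\varrho$.
>
> Set $N=\varepsilon^{-2}$, $\mu=1/\varepsilon$, $\kappa_j=2^{j-1}\varepsilon$, $\delta_j=\kappa_j/3$, $u_1=0$, and $\Psi(u)=\mu\|u\|^2/2$. For $t=1,\dots,N$:
>
> 1. Draw $(x,y)$ and a uniform $U$. Evaluate $\psi_j(x)$ for $j=1,2,\dots,J$ as long as $U\le\pi_j(x)$.
> 2. Let $a_j$ be a subgradient of $L(\cdot,y)$ at $\langle u_t,z_j\rangle$. Put $b_j=a_j-a_{j-1}$ and $\bar a_j=a_0+\sum_{i=1}^j(1-\kappa_i)b_i$. For evaluated levels, set
> $$v_{t,j}=\frac{(1-\kappa_j)b_jz_{i_j}}{\pi_j},\qquad e_{t,j}=\frac{(1-\kappa_j)b_j(z_{j-1}-z_{i_j})+\bar a_j(z_j-z_{j-1})}{\pi_j}.$$
> Both vectors are zero for the other levels. Let $e_t=\sum_je_{t,j}$ and $g_t=e_t+\sum_jv_{t,j}$.
> 3. Add $\langle g_t,u-u_t\rangle$ to $\Psi$, and let $u_{t+1}$ minimize $\Psi$ over $\|u\|\le\varrho$.
> 4. *Retire* each Huber term of $\Psi$ that is in a linear piece at $u_{t+1}$, replacing it permanently by that affine function. Let $A_t=\mu I+\sum\eta vv^\top$, summed over the remaining Huber terms.
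> 5. For each $v=v_{t,j}\ne0$, add $H_{\eta,\delta_j}(\langle v,u-u_{t+1}\rangle)$ to $\Psi$, where $\eta=\delta_j^2/(10J\,v^\top A_t^{-1}v)$.
>
> **Output:** $\hat f=\langle\frac1N\sum_{t=1}^Nu_t,\,z_J(\cdot)\rangle$.

## III. Theoretical Guarantees

**Assumption 1.** The function $L(\cdot,y)$ is convex and 1-Lipschitz for every $y$.

This covers the hinge, absolute, quantile, and logistic losses.

**Assumption 2.** We have $k(x,x)\le1$. For the feature oracle, $|\phi|\le1$.

**Definition 1.** The degrees of freedom [4] are $\deg_\lambda(\Sigma)=\mathrm{Tr}[\Sigma(\Sigma+\lambda)^{-1}]$. We set
$$\Gamma_\varepsilon(\Sigma)=1+\max_{\varepsilon^2\le\lambda\le1}\lambda\deg_\lambda(\Sigma)^2 .$$

**Theorem 1 (Upper bound).** *Let Assumptions 1–2 hold, and let a number $W\ge\sqrt{\Gamma_\varepsilon(\Sigma)}$ be given. For either oracle, there is an algorithm with expected excess risk at most $\varepsilon$ that draws $\tilde O(\varepsilon^{-2})$ examples, runs in time polynomial in $1/\varepsilon$, and makes*
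$$\tilde O(W^2/\varepsilon^2)$$
*evaluations in expectation. With the kernel oracle, the output lies in $\mathcal B$ and has $\tilde O(1+\deg_{\varepsilon^2}(\Sigma))$ terms. With the feature oracle, it has $\tilde O(W/\varepsilon)$ terms.*

**Corollary 1.** *Given exactly $N$ examples and $W^2\ge\Gamma_{1/\sqrt N}(\Sigma)$, expected excess risk $O(1/\sqrt N)$ is attainable with $\tilde O(NW^2)$ expected kernel evaluations.*

**Theorem 2 (Lower bound).** *Let $\Sigma_0$ be any positive semi-definite operator of trace at most one. Consider all problems with the absolute loss that satisfy Assumption 2 and $\deg_\lambda(\Sigma)\le1+\deg_\lambda(\Sigma_0)$ for all $\lambda>0$. Suppose an algorithm has expected excess risk at most $c\varepsilon$ on each of them. Then on one of them its expected number of evaluations is at least*
$$\frac{c\,\Gamma_\varepsilon(\Sigma_0)}{\varepsilon^2}\quad\text{(kernel oracle)},\qquad \frac{c\,\Gamma_\varepsilon(\Sigma_0)}{\varepsilon^2\log(1/\varepsilon)}\quad\text{(feature oracle)}.$$
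*This holds for adaptive randomized algorithms, with no limit on the number of examples, the running time, or the size and norm of the output.*

**Interpretation:** Every problem in Theorem 2 has $\Gamma_\varepsilon(\Sigma)\le3\Gamma_\varepsilon(\Sigma_0)$, so the two bounds match for every profile. To see where $\Gamma_\varepsilon$ comes from, consider $D$ directions with eigenvalue $\lambda$. They move a prediction by only $\sqrt\lambda$, so $\lambda D/\varepsilon^2$ examples suffice to fit them. Each of these examples costs $D$ evaluations, and the most expensive scale determines the total.

**Example 1.** Let $N=\varepsilon^{-2}$ and $\sigma_i\asymp i^{-\alpha}$, so that $\deg_\lambda\asymp\lambda^{-1/\alpha}$. Up to logarithms, the numbers of evaluations are as follows.

| Decay | Full design matrix [4], [7], [8] | Minimax (Theorems 1–2) |
|---|---|---|
| $1<\alpha<2$ | $N^{1+1/\alpha}$ | $N^{2/\alpha}$ |
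| $\alpha=2$ | $N^{3/2}$ | $N$ |
| $\alpha>2$ | $N^{1+1/\alpha}$ | $N$ |

For any spectrum, $\lambda\deg_\lambda\le1$ gives $\Gamma_\varepsilon\le1+\deg_{1/N}$. The new bound is therefore never worse, up to logarithms.

Algorithm 2 solves a convex program in every round. Under faster decay, a different optimizer makes all the arithmetic nearly linear.

**Theorem 3 (Nearly linear time).** *Let Assumptions 1–2 hold, and suppose $\deg_\lambda(\Sigma)\le A\lambda^{-1/8}$ on $(0,1]$ for a known constant $A$. With the kernel oracle, expected excess risk $\varepsilon$ is attainable in expected total time $\tilde O(\varepsilon^{-2})$, where the hidden constant depends on $A$.*

**Remark 1.** Theorem 2 concerns the absolute loss and oracle access. Strongly convex losses, noise conditions, or the explicit form of a particular kernel may allow cheaper learning. We do not claim that the exponent $1/8$ in Theorem 3 is sharp. When $\alpha>2$, the feature-oracle predictor keeps $\tilde O(\sqrt N)$ features, which is more than $\deg_{1/N}$.

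## IV. Related Literature

**Data-dependent sampling:** Leverage scores for random features have been studied for Lipschitz losses [4], [1], [7], least squares [5], and SVM under low noise [6]. Nyström sampling for Lipschitz losses is analyzed in [8]. These works bound the number of basis functions and then use all of them on every example. Estimating scores from coarse to fine follows [11], [12], and our kernel construction uses the residual sampling of [13]. We add lazy rejection and, for the feature oracle, a two-sided scheme that never evaluates the kernel.

**Lower bounds:** The block kernels in Theorem 2 come from [9], which treats empirical error and corresponds to the extreme case $\Gamma_\varepsilon\asymp\varepsilon^{-2}$. Fernandez et al. [10] prove a lower bound proportional to the sample size times the effective dimension for approximating ridge regression coefficients. Theorem 1 shows that this product does not govern risk at the $1/\sqrt N$ level. Our hard instance for features is a problem with limited attribute observation, as in [22].

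**Multilevel estimation:** Telescoping across resolutions is the idea behind multilevel Monte Carlo [14]. Randomized truncation [15] has been applied to random features to remove bias in Gaussian process learning [16]. The standard analysis needs the variance of the corrections to decay, which fails for nonsmooth losses.

**Optimization:** Steps 3–5 of Algorithm 2 are close to recent methods for online inverse optimization. Self-normalized rank-one updates with a trace potential appear in [17]. Regret of order the square root of the dimension was obtained in [18], and in polynomial time in [19]. The case $J=1$, $e_t=0$ of Lemma 4 implies that bound, and we claim no novelty for this case. Theorem 3 combines a multilevel estimator with statistical preconditioning [20] and relative smoothness [21].

## V. Concluding Remarks

The number of features does not determine the cost of learning, because most features need to be evaluated on only a few examples. For Lipschitz losses, the minimax number of evaluations is $\Gamma_\varepsilon/\varepsilon^2$ up to logarithms. Whether total running time can match this for every spectrum remains open. Our results are theoretical, and we have not tested the algorithms numerically.

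## VI. Appendix

### A. Conventions and concentration

For the upper bounds it suffices to prove excess risk $\tilde O(\varepsilon)$ with $\varepsilon=2^{-J}$ and $J$ large. Indeed, $\deg_{\lambda/t}\le t\deg_\lambda$ for $t\ge1$, so dividing $\varepsilon$ by a polylogarithm multiplies $W$ by at most a polylogarithm. We have $\deg_{\lambda_j}\le W2^j$, and we may assume $W\le2/\varepsilon$.

We use two forms of Bernstein's inequality in separable Hilbert spaces.

**Fact 1** (from [23]). Let $\xi_1,\dots,\xi_n$ be i.i.d. with $S=\mathbb E\,\xi\otimes\xi$ and $\langle\xi,(S+\lambda)^{-1}\xi\rangle\le B$ almost surely, where $B\ge1$. If $n\ge CB\log(2B/\delta)$, then with probability at least $1-\delta$,
$$\tfrac34(S+\lambda)\preceq\tfrac1n\textstyle\sum_i\xi_i\otimes\xi_i+\lambda\preceq\tfrac54(S+\lambda).$$

**Fact 2** (from [24]). Consider a sum of independent vectors of norm at most $b$ whose second moments total at most $v$. With probability at least $1-\delta$, it is within $C(\sqrt{v\log(2/\delta)}+b\log(2/\delta))$ of its mean.

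**Definition 2.** Blocks $\psi_1,\dots,\psi_J$ form a *hierarchy* of width $V$ and radius $\varrho$ if:

- **(H1)** $\psi_j$ has at most $V2^j$ coordinates, and $z_j(x)$ can be computed with $V2^j$ evaluations.
- **(H2)** $\|\psi_j(x)\|\le2$ for all $x$, and $\mathbb E\,\psi_j\psi_j^\top\preceq4\lambda_jI$.
- **(H3)** Every $f\in\mathcal B$ satisfies $\|f-\langle u,z_J\rangle\|_{L^2(p)}\le\varepsilon$ for some $\|u\|\le\varrho$.

Summing over blocks, (H1) and (H2) give
$$\|\langle u,z_J-z_i\rangle\|_{L^2}\le C2^{-i}\|u\|,\qquad \mathbb E\|z_J-z_i\|^2\le CV2^{-i},\qquad \|w_J\|_{L^2}\lesssim V.\tag{1}$$

If a construction below exceeds its stated size bounds, or some $\tau_j$ has mass above 2, we stop and return $\hat f=0$. Thus the number of evaluations is always $\tilde O(\varepsilon^{-4})$, and $|\hat f|\lesssim1$. Events of probability at most $\varepsilon^4$ can then be ignored.

### B. The hierarchy from kernel evaluations

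**Lemma 1.** *With probability at least $1-\varepsilon^4$, a hierarchy with $V\lesssim W$ and $\varrho=1$ can be built from $\tilde O(\varepsilon^{-2})$ inputs and $\tilde O(W^2\varepsilon^{-2})$ expected kernel evaluations. Its first $j$ levels use $\tilde O(1+\deg_{\lambda_j})$ inputs.*

*Proof.* Let $K=\mathbb E\,k_x\otimes k_x$, which has the same nonzero eigenvalues as $\Sigma$. Let $\Pi_j$ project onto the span of the functions $k_x$ kept up to level $j$, with $\Pi_0=0$. Put $s_j(x)=\|(I-\Pi_j)k_x\|^2$ and $K_j=(I-\Pi_j)K(I-\Pi_j)$. At level $j$, draw $\Lambda4^j$ inputs and lazily keep each with probability $s_{j-1}(x)$.

We claim that $K_j\preceq\lambda_jI$, which is clear for $j=0$. Apply Fact 1 with $B=4^j$ to the vector equal to $(I-\Pi_{j-1})k_x/\sqrt{s_{j-1}(x)}$ if $x$ is kept, and to zero otherwise. Its second moment is $K_{j-1}$, and all its samples lie in the range of $\Pi_j$. Hence $\langle v,Kv\rangle\le\lambda_j\|v\|^2$ for $v$ orthogonal to that range, proving the claim.

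By eigenvalue interlacing,
$$\mathbb E s_j=\mathrm{Tr}K_j\le\sum_i\min(\sigma_i,\lambda_j)\le2\lambda_j\deg_{\lambda_j}\le2W2^{-j}.\tag{2}$$
Fact 2 now bounds the number of kept inputs. A lazy test computes $s_i$ with probability at most $\mathbb Es_{i-1}\lesssim W2^{-i}$, at a cost $\lesssim W2^i$. Each candidate therefore costs $\lesssim W^2$ in expectation.

Let $\psi_j(x)$ be the coordinates of $(\Pi_j-\Pi_{j-1})k_x$ in an orthonormal basis. Then (H2) follows from the claim, and (H3) holds with $u=\Pi_Jf$. ∎

### C. The hierarchy from feature evaluations

**Lemma 2.** *With probability at least $1-\varepsilon^4$, Algorithm 1 returns a hierarchy with $V\lesssim W$ and $\varrho=C\sqrt J$. It uses $\tilde O(\varepsilon^{-2})$ inputs and $\tilde O(W^2\varepsilon^{-2})$ expected evaluations.*

*Proof.* Let $\Phi:L^2(\tau)\to L^2(p)$ be the integral operator of $\phi$. Then $\Sigma=\Phi\Phi^*$, and we put $G=\Phi^*\Phi$. The scaled leverage scores
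$$s_j(x)=\lambda_j\langle\phi_x,(G+\lambda_j)^{-1}\phi_x\rangle,\qquad s_j(\omega)=\lambda_j\langle\phi_\omega,(\Sigma+\lambda_j)^{-1}\phi_\omega\rangle$$
lie in $[0,1]$, decrease in $j$, and have mean $\lambda_j\deg_{\lambda_j}\le W2^{-j}$. On both spaces, set $q_0=1$ and $q_j=(q_{j-1}+s_j)/2$. By induction,
$$s_j\le q_j\le q_{j-1},\qquad 2^jq_j=1+\sum_{i=1}^j2^{i-1}s_i,\qquad \mathbb Eq_j\lesssim W2^{-j}.\tag{3}$$

**A pointwise bound on residuals.** The score $s_j(x)$ is the minimum over $\alpha\in L^2(p)$ of
$$\int(\phi(x,\omega)-\langle\phi_\omega,\alpha\rangle)^2d\tau(\omega)+\lambda_j\|\alpha\|^2.\tag{4}$$
The minimizer is $\alpha_x=\Phi(G+\lambda_j)^{-1}\phi_x$. Let $\rho_j(x,\omega)=\phi(x,\omega)-\langle\phi_\omega,\alpha_x\rangle$ be its residual. We have $|\rho_0|\le2$, and the resolvent identity gives
$$\rho_{i-1}-\rho_i=3\lambda_i\big\langle(\Sigma+\lambda_i)^{-1/2}\phi_\omega,\ \Phi(G+4\lambda_i)^{-1}(G+\lambda_i)^{-1/2}\phi_x\big\rangle .$$
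Since $\|\Phi(G+4\lambda_i)^{-1}\|\le2^i/4$, this is at most $2^i\sqrt{s_i(x)s_i(\omega)}$ in absolute value. Summing, and using (3) with Cauchy–Schwarz, we obtain
$$|\rho_j(x,\omega)|\le2^{j+1}\sqrt{q_j(x)q_j(\omega)}.\tag{5}$$

**The induction.** We show that, outside exceptional sets of measure at most $j\varepsilon^{20}$ in each space,
$$q_j\le\hat q_j\le14Jq_j.\tag{6}$$
The probability that any candidate falls in an exceptional set is $\tilde O(\varepsilon^{18})$. We apply Facts 1–2 with the summands set to zero on these sets. This shifts the operators below by $O(\varepsilon^{19})\ll\lambda_j$. By (5), it shifts the two sums in (b) by $O(\varepsilon^{17}q_j(x))$ and $O(\varepsilon^{17}\sqrt{q_j(x)})$. The stated constants absorb these shifts.

Assume (6) for levels below $j$, and let $\nu$ be either $\tau_{j-1}$ or $\tau_j$. Given the earlier levels, $\nu$ is an unbiased sample of $\tau$ in which a kept candidate has weight at most $4/(\Lambda4^jq_j(\omega))$.

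(a) Put $\Sigma_\nu=\int\phi_\omega\otimes\phi_\omega\,d\nu$. Since $s_j\le q_j$ and $q_j\ge2^{-j}$, Facts 1–2 give
$$\tfrac12(\Sigma+\lambda_j)\preceq\Sigma_\nu+\lambda_j,\qquad \nu(\Omega)\le2.\tag{7}$$

(b) Fix $x$ and write $q=q_j(x)$. By (5), the summands of $\int\rho_j^2\,d\nu$ are at most $16q/\Lambda$, and the mean of the sum is at most $q$. Next consider
$$\gamma=(\Sigma+\lambda_j)^{-1/2}\Big(\int\rho_j(x,\omega)\phi_\omega\,d\nu(\omega)-\lambda_j\alpha_x\Big).$$
It has mean zero, by optimality in (4). Its random summands have norm at most $8\sqrt q/\Lambda$, and their second moments total at most $4q/\Lambda$. By Fact 2, with probability at least $1-\varepsilon^{40}$,
$$\Big|\int\rho_j^2\,d(\nu-\tau)\Big|\le\frac q{4J},\qquad\|\gamma\|^2\le\frac q{8J}.\tag{8}$$
By Fubini and Markov, with probability $1-O(\varepsilon^{20})$, (8) holds for both choices of $\nu$ and all $x$ outside a set of measure $\varepsilon^{20}$. By convexity, (7) and (8) also hold for $\nu=\nu_j$.

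Let $s'_j(x)$ be the minimum of (4) with $\nu_j$ in place of $\tau$. Completing the square around $\alpha_x$ shows that this minimum is below the value at $\alpha_x$ by at most $2\|\gamma\|^2$. Therefore
$$|s_j'(x)-s_j(x)|\le q_j(x)/(2J).\tag{9}$$

(c) Let $G_j=\mathbb E\,\phi_x\otimes\phi_x$ on $L^2(\nu_j)$, so that $s_j'(x)=\lambda_j\langle\phi_x,(G_j+\lambda_j)^{-1}\phi_x\rangle$. Condition on $\tau_j$ and the earlier levels. Since $s_j'\le2\hat q_{j-1}$, Fact 1 applies to $p_j$ and gives
$$\tfrac12(G_j+\lambda_j)\preceq\hat G_j+\lambda_j\preceq2(G_j+\lambda_j).\tag{10}$$
Hence $s_j'/2\le\|\psi_j\|^2\le2s_j'$. Together with (9), this yields
$$q_j\le\tfrac12(1+\tfrac1J)q_{j-1}+\|\psi_j\|^2,\qquad\|\psi_j\|^2\le4q_j.$$
The first inequality proves $\hat q_j\ge q_j$. The second gives $2^j\hat q_j\le(1+\frac1J)2^{j-1}\hat q_{j-1}+4\cdot2^jq_j$. Since $2^jq_j$ is nondecreasing, iterating gives $\hat q_j\le e(1+4j)q_j$. This proves (6) for inputs, and the argument for features is symmetric.

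**Cost.** By (3), (6), and Fact 2, the measures $\tau_j$ and $p_j$ have $\lesssim W2^j$ atoms. This proves (H1), and forming $\hat G_j$ takes $\lesssim W^24^j$ evaluations. A lazy test reaches level $i$ with probability $\lesssim W2^{-i}$, so each candidate costs $\lesssim W^2$ in expectation.

**Properties (H2) and (H3).** We have $\|\psi_j(x)\|^2\le\nu_j(\Omega)\le2$, and (10) gives $\mathbb E\psi_j\psi_j^\top\preceq2\lambda_jI$.

Every $f\in\mathcal B$ equals $\Phi\theta$ for some $\|\theta\|\le1$. Douglas's lemma [25] states that $XX^*\preceq YY^*$ implies $X=YZ$ with $\|Z\|\le1$. Applied to $\Sigma\preceq2\Sigma_{\tau_j}+\lambda_j$, it gives functions $f_j=\int\theta_j(\omega)\phi_\omega\,d\tau_j$ with $\|\theta_j\|^2_{L^2(\tau_j)}\le2$ and $\|f-f_j\|_{L^2(p)}\le2^{-j}$.

Set $f_0=0$. Then $(f_j-f_{j-1})(x)=\langle\vartheta_j,\phi_x\rangle_{L^2(\nu_j)}$ for some $\|\vartheta_j\|\le C$. This equals $\langle u_j,\psi_j(x)\rangle$ for $u_j=\lambda_j^{-1/2}(\hat G_j+\lambda_j)^{1/2}\vartheta_j$. By (10),
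$$\|u_j\|^2\le2\lambda_j^{-1}\|f_j-f_{j-1}\|_{L^2(p)}^2+2\|\vartheta_j\|^2\le C.$$
The vector $u=(u_1,\dots,u_J)$ proves (H3). ∎

### D. The slack created by damping

**Lemma 3.** *Let $a_j$ be a subgradient of $L=L(\cdot,y)$ at $r_j$ for $0\le j\le J$, and define $b_j,\bar a_j$ as in Algorithm 2. Then $|\bar a_j|\le1$, and for every real $r$,*
$$L(r_J)-L(r)\le\bar a_J(r_J-r)-\sum_{j=1}^J\delta_j|b_j||r_J-r|+3\sum_{j=0}^{J-1}\kappa_{j+1}|r_J-r_j|.$$

*Proof.* Set $\beta_0=1$, $\beta_{J+1}=0$, and $\beta_j=1-\kappa_j-\delta_j\,\mathrm{sign}(b_j(r_J-r))$ for $j\in[J]$. Since $\kappa_{j+1}=2\kappa_j$ and $\kappa_J=1/2$, this sequence is nonincreasing. The weights $\beta_j-\beta_{j+1}$ are therefore nonnegative and sum to one. For $j<J$ they are at most $\frac43\kappa_{j+1}$.

Assumption 1 gives $L(r_J)-L(r)\le a_j(r_J-r)+2|r_J-r_j|$ for each $j$. Average these inequalities with the above weights, and use $\sum_{j=0}^J(\beta_j-\beta_{j+1})a_j=a_0+\sum_{j=1}^J\beta_jb_j$. The same summation by parts shows that $\bar a_j$ is a convex combination of $a_0,\dots,a_j$. ∎

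### E. The regret of the update rule

**Lemma 4.** *Let $P$ be positive definite and $\delta_j\le1$. Run Steps 3–5 of Algorithm 2 on any vectors $g_t=e_t+\sum_{j\le J}v_{t,j}$ with $v_{t,j}^\top P^{-1}v_{t,j}\le B^2\delta_j^2$. Then for all $\|u^*\|\le\varrho$,*
$$\sum_t\Big[\langle g_t,u_t-u^*\rangle-\sum_j\delta_j|\langle v_{t,j},u_t-u^*\rangle|\Big]\le\frac{\mu\varrho^2}2+\frac5\mu\sum_t\|e_t\|^2+\frac{100J^3B^2\,\mathrm{Tr}P}\mu .$$

*Proof.* Let $\Psi_t$ be the objective at the start of round $t$. Steps 4–5 preserve convexity, as well as the value and gradient at $u_{t+1}$. Thus $u_t$ minimizes $\Psi_t$ on the ball. Put
$$\ell_{t,j}=v_{t,j}^\top A_t^{-1}v_{t,j},\qquad S_t=\|e_t\|/\sqrt\mu+\sum_j\sqrt{\ell_{t,j}}\ \ge\ \|g_t\|_{A_t^{-1}}.$$

Every Huber term counted in $A_t$ is in its quadratic piece at both $u_t$ and $u_{t+1}$, and hence on the segment between them. With $\Delta=u_{t+1}-u_t$, it follows that
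$$0\ge\Psi_{t+1}(u_{t+1})-\Psi_t(u_t)\ge\tfrac12\|\Delta\|_{A_t}^2+\langle g_t,\Delta\rangle\ge-\tfrac12S_t^2.$$
In particular $\|\Delta\|_{A_t}\le2S_t$, so $\sum_j\delta_j|\langle v_{t,j},\Delta\rangle|\le2S_t^2$. Summing over $t$ also gives $\Psi_{N+1}(u^*)\ge-\frac12\sum_tS_t^2$.

At $u^*$, the term indexed by $(t,j)$ is at most $\delta_j|\langle v_{t,j},u^*-u_{t+1}\rangle|$. If it has been retired, this bound improves by $\delta_j^2/(2\eta)=5J\ell_{t,j}$. The left side of the lemma is therefore at most
$$\frac{\mu\varrho^2}2+\frac52\sum_tS_t^2-5J\sum_{\rm retired}\ell_{t,j}\ \le\ \frac{\mu\varrho^2}2+\frac5\mu\sum_t\|e_t\|^2+5J\sum_{\rm never\ retired}\ell_{t,j}.$$

From each round that has a never-retired term, select one with the largest $\ell_{t,j}$. Consider a selected term, with parameters $v,\eta,\delta,\ell$. Let $\bar A$ be $\mu I$ plus the matrices $\eta'v'v'^\top$ of the earlier selected terms. Then $\bar A\preceq A_t$, so $\bar\ell=v^\top\bar A^{-1}v\ge\ell$. By Sherman–Morrison and Cauchy–Schwarz, adding $\eta vv^\top$ decreases $\mathrm{Tr}(P\bar A^{-1})$ by
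$$\frac{\eta\,v^\top\bar A^{-1}P\bar A^{-1}v}{1+\eta\bar\ell}\ge\frac{\eta\bar\ell}{1+\eta\bar\ell}\cdot\frac{\bar\ell}{v^\top P^{-1}v}\ge\frac{\delta^2}{20J}\cdot\frac\ell{B^2\delta^2}.$$
The trace starts at $\mathrm{Tr}P/\mu$ and stays positive. The selected values of $\ell$ thus total at most $20JB^2\mathrm{Tr}P/\mu$, and all never-retired values total at most $J$ times that. ∎

### F. Proof of Theorem 1 and Corollary 1

Run Algorithm 2 on the hierarchy of Lemma 1 or Lemma 2. Fix $f\in\mathcal B$, take $u^*$ from (H3), and write $\Delta_t=u_t-u^*$. Averaging over $U$ gives
$$\mathbb E_U\,g_t=\sum_j(\bar a_jz_j-\bar a_{j-1}z_{j-1})=\bar a_Jz_J.$$
Apply Lemma 3 with $r_j=\langle u_t,z_j\rangle$ and $r=\langle u^*,z_J\rangle$. Since each example is independent of $u_t$, convexity gives
$$\mathbb ER(\hat f)-R(f)\le\varepsilon+\mathcal E_1+\mathcal E_2+\mathcal E_3,$$
where, with expectations also averaged over $t\in[N]$,
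$$\begin{aligned}
\mathcal E_1&=\mathbb E\Big[\langle g_t,\Delta_t\rangle-\sum_j\delta_j|\langle v_{t,j},\Delta_t\rangle|\Big],\\
\mathcal E_2&=\sum_j\delta_j\,\mathbb E\big[|\langle v_{t,j},\Delta_t\rangle|-|b_j||\langle z_J,\Delta_t\rangle|\big],\\
\mathcal E_3&=3\sum_{j<J}\kappa_{j+1}\,\mathbb E|\langle u_t,z_J-z_j\rangle|.
\end{aligned}$$

**Bounding $\mathcal E_1$.** Let $P$ equal $I/(V2^l)$ on block $l$. Then $\mathrm{Tr}P\le J$ and $\|z_i\|_{P^{-1}}\le w_i$. Since $\pi_j=2^{-i_j}w_{i_j}$,
$$\|v_{t,j}\|_{P^{-1}}\le2^{i_j+1}\le2^j=(6/\varepsilon)\,\delta_j.$$
Moreover,
$$\mathbb E\|e_{t,j}\|^2\le4\sum_{0\le i<j}\mathbb E\frac{\|z_J-z_i\|^2}{2^{-i}w_i}\lesssim1.$$
Here we used $\|z_J\|^2\le4J$ for $i=0$, and $w_i\ge V$ together with (1) for $i\ge1$. Lemma 4 with $B=6/\varepsilon$ gives $\mathcal E_1\lesssim(\mu+N/\mu+B^2/\mu)/N\lesssim\varepsilon$.

**Bounding $\mathcal E_2$.** Since $z_0=0$ and $|b_j|\le2$,
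$$\mathbb E_U|\langle v_{t,j},\Delta_t\rangle|\le|b_j||\langle z_J,\Delta_t\rangle|+2\sum_{1\le i<j}|\langle z_J-z_i,\Delta_t\rangle|\,\mathbf 1\{i_j=i\}.$$
If $i_j=i\ge1$, then $2^{-i}V\le\pi_j\le2^{1-j}w_J$. The indicator is therefore at most $2^{i+1-j}w_J/V$. By Cauchy–Schwarz and (1), each summand has expectation $\lesssim2^{-j}$. Hence $\mathcal E_2\lesssim\sum_j\delta_j2^{-j}\lesssim\varepsilon$.

**Bounding $\mathcal E_3$.** By (1), $\mathcal E_3\lesssim\sum_j2^j\varepsilon\cdot2^{-j}\lesssim\varepsilon$.

**Finishing the proof.** Level $j$ costs at most $V2^j$ evaluations and is reached with probability $\mathbb E\pi_j\le2^{1-j}\mathbb Ew_J\lesssim V2^{-j}$. Training thus costs $\lesssim NV^2\lesssim W^2\varepsilon^{-2}$.

It remains to check that Step 3 takes polynomial time. Each new term has $\eta\|v\|^2\le\|A_t\|/(10J)$, so the gradient of $\Psi_t$ is $2^t\mu$-Lipschitz. The ellipsoid method reaches error $4^{-N}/\mu$ in polynomial time. One further projected gradient step gives the exact minimizer for $g_t$ perturbed by a vector of norm at most one. We add this vector to $e_t$, as Lemma 4 allows. ∎

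*Proof of Corollary 1.* Let $\hat\Sigma$ be the operator of the empirical distribution. For $\lambda\ge1/N$, let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue above $\lambda$. Then
$$\deg_\lambda(\hat\Sigma)\le\mathrm{rank}\,\Pi+\frac1{N\lambda}\sum_{n=1}^N\|(I-\Pi)k_{x_n}\|^2.$$
Each of the two terms has mean at most $2\deg_\lambda(\Sigma)$, and the normalized summands are at most one. Fact 2 and a union bound over dyadic $\lambda$ give $\Gamma_{1/\sqrt N}(\hat\Sigma)\le CW^2\log^2N$ with probability at least $1-N^{-2}$.

Apply Theorem 1 to the empirical distribution with $\varepsilon=N^{-1/2}$. Its output lies in $\mathcal B$. On $\mathcal B$, the expected uniform deviation of empirical from true risk differences is $O(N^{-1/2})$ by the Rademacher bound [26]. ∎

### G. Proof of Theorem 2

If $\Gamma_\varepsilon(\Sigma_0)\le2$, set $\lambda=D=1$. Otherwise, let $\lambda$ attain the maximum in Definition 1, and set $D=\lfloor\deg_\lambda(\Sigma_0)\rfloor$. In both cases $\lambda D\le1$ and $\lambda D^2\ge\Gamma_\varepsilon(\Sigma_0)/8$.

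Any operator of rank at most $D$ and norm at most $\lambda$ is admissible. This is immediate in the first case. In the second, it follows from $\deg_{\lambda'}(\Sigma_0)\ge\frac\lambda{\lambda+\lambda'}\deg_\lambda(\Sigma_0)$.

Put $\beta=\varepsilon/(6\sqrt\lambda)\le1/6$. Let $Q$ bound the expected number of evaluations, and include the algorithm's random seed in its transcript.

**Kernel oracle.** Draw $\theta_1,\dots,\theta_D$ independently and uniformly from $\{-\beta,\beta,3\beta\}$. An input is a pair $(m,s)$, where the cluster $m$ is uniform on $[D]$ and the sign $s\in\{\pm1\}$ has mean $\theta_m$. Every label equals $h=\sqrt\lambda$, and
$$k((m,s),(m',s'))=\lambda D\,ss'\,\mathbf 1\{m=m'\}.$$
The operator $\Sigma$ has $D$ eigenvalues equal to $\lambda$. Predictors have the form $f(m,s)=st_m$. The optimal one has $t_m=h\,\mathrm{sign}\,\theta_m$ and norm one. The excess risk is at least $\frac\beta D\sum_m|t_m-h\,\mathrm{sign}\,\theta_m|$.

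We give the learner extra information by *exposing* the cluster and sign of an example in two situations: when a query with another example returns a nonzero value, and when it has taken part in $\lceil D/2\rceil$ queries. Given the history and all other clusters, the cluster of an unexposed example is uniform over more than $D/2$ values. Its next query with another example is thus nonzero with probability at most $2/D$. The expected number of exposed examples is therefore at most $8Q/D$. Let $n_m$ be their number in cluster $m$.

Fix $m$, and let $\mathcal G$ consist of the augmented transcript and the clusters of all examples. Given $\mathcal G$ and $\theta$, the unexposed signs keep their original means. For an output $\sum_i\alpha_ik_{x_i}$ we have $t_m=\lambda D\sum_{i:m_i=m}\alpha_is_i$. Hence
$$\mathbb E[t_m\mid\mathcal G,\theta]=A+B\theta_m$$
with $A,B$ determined by $\mathcal G$. Taking a second difference shows that, for any $A$ and $B$,
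$$\sum_{a\in\{-\beta,\beta,3\beta\}}|A+Ba-h\,\mathrm{sign}\,a|\ge h.$$
Let $\mathbb P_a$ be the law of $\mathcal G$ given $\theta_m=a$. Jensen's inequality yields
$$\mathbb E|t_m-h\,\mathrm{sign}\,\theta_m|\ge\frac h3\Big(1-\sum_a\mathrm{TV}(\mathbb P_\beta,\mathbb P_a)\Big).$$

By the chain rule, $\mathrm{KL}(\mathbb P_\beta\|\mathbb P_a)\le C\beta^2\,\mathbb E[n_m\mid\theta_m=\beta]\le3C\beta^2\,\mathbb En_m$. By Pinsker's inequality, the sum of total variation distances, averaged over $m$, is $O(\beta\sqrt Q/D)$. The expected excess risk is therefore at least $\beta h/6=\varepsilon/36$, unless $Q\ge cD^2/\beta^2\ge c\lambda D^2/\varepsilon^2$.

**Feature oracle.** Draw $\theta$ uniformly from $\{\pm1\}^D$. Let $x\in\{\pm1\}^D$ have independent coordinates with means $\beta\theta_m/\sqrt D$. Take $\tau$ uniform on $[D]$, $a=\sqrt{\lambda/2}$, and $\phi(x,m)=a\sqrt D\,x_m$. Then $\Sigma$ has rank $D$ and norm at most $\lambda$. Predictors have the form $f_u=a\langle u,x\rangle$, with norm $\|u\|$. Every label equals $aH$, where $H=1+\sqrt{2\log(4/\beta)}$.

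For $u^*=\theta/\sqrt D$, Hoeffding's inequality gives $\mathbb E(\langle u^*,x\rangle-H)_+\le\beta/4$, and so $R(f_{u^*})\le a(H-\beta/2)$. For any $u$, symmetrization and Khintchine's inequality give $R(f_u)\ge ca\|u\|$. We may thus assume $\|u\|\le CH$, since otherwise returning zero is better. Also, $R(f_u)\ge a(H-\beta\langle u,\theta\rangle/\sqrt D)$.

Each evaluation reveals at most one new coordinate, whose law has divergence at most $\beta^2/D$ from uniform. The transcript therefore has mutual information at most $Q\beta^2/D$ with $\theta$. By independence of the $\theta_m$ and Pinsker's inequality, the posterior mean $\bar\theta$ satisfies $\mathbb E\|\bar\theta\|^2\le2Q\beta^2/D$. The expected excess risk is then at least
$$a\beta\big(\tfrac12-CH\beta\sqrt Q/D\big).$$
Since $a\beta=\varepsilon/(6\sqrt2)$ and $H^2\le C\log(1/\varepsilon)$, the claim follows. ∎

### H. Proof of Theorem 3

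Use the hierarchy of Lemma 1. Now $z_j$ has $\lesssim2^{j/4}$ active coordinates, and a triangular solve computes $z_j(x)$ and $s_j(x)$ in time $\lesssim2^{j/2}$. By (2), a lazy test takes expected time $\lesssim\sum_j4^{-j}2^{j/4}2^{j/2}\lesssim1$. The hierarchy is therefore built in time $\tilde O(\varepsilon^{-2})$. Below, parameters lie in the unit ball, $\|z_J\|\le1$, and all concentration statements hold with probability at least $1-\varepsilon^6$.

**Smoothing.** For $0\le i\le J+3$, let $h_i=2^i\varepsilon$, and let $L_i(r)$ be the average of $L(\cdot,y)$ over $[r-h_i,r+h_i]$. Let $\tilde L$ be the convex combination of the $L_i$ with weights proportional to $2^{-i}$. Then $|\tilde L-L|\lesssim\varepsilon$. The derivative $\tilde L'$ is $1/\varepsilon$-Lipschitz and can be computed from $O(J)$ values of $L$.

Fix $r$ and put $D(s)=\tilde L(r+s)-\tilde L(r)-\tilde L'(r)s$. We claim that if $|r'-r|,|r''-r|\le\rho\le1$ and $|s|\le2$, then
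$$|\tilde L'(r')-\tilde L'(r'')|\,|s|\le C(\rho/\varepsilon)(D(s)+\varepsilon).\tag{11}$$
Fix $i$ and put $h=\max(\rho,h_i)$. Let $M\le2$ be the mass of the measure $L''$ on $[r-2h,r+2h]$. Then $|L_i'(r')-L_i'(r'')|\le\rho M/h$. If $h>1$, we have $M|s|/h\le4$. Otherwise, the component with $h_{i'}\in[3h,6h)$ shows that $\tilde L''\ge\varepsilon M/(144h^2)$ on $[r-h,r+h]$. Hence $D(s)\ge\varepsilon M(|s|-h)/(144h)$, which gives $M|s|/h\le144D(s)/\varepsilon+2$. Averaging over $i$ proves (11).

**Estimating the gradient.** Let $F(u)=\mathbb E\tilde L(\langle u,z_J\rangle)$, with Bregman divergence $B(w,u)=F(w)-F(u)-\langle\nabla F(u),w-u\rangle$. Fix $u$, and put $r_j=\langle u,z_j\rangle$, $a_j=\tilde L'(r_j)$, and $b_j=a_j-a_{j-1}$. Then
$$\nabla F(u)=\sum_{j=1}^J\mathbb E\big[b_jz_{j-1}+a_j(z_j-z_{j-1})\big].$$
Estimate term $j$ from $n_j=\lceil\Lambda'2^{-j/2}\varepsilon^{-2}\rceil$ fresh examples, where $\Lambda'$ is a sufficiently large polylogarithm. This takes time $\tilde O(\varepsilon^{-2})$. We show that the resulting estimate $\hat g$ satisfies
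$$|\langle\hat g-\nabla F(u),w-u\rangle|\le\tfrac12B(w,u)+\varepsilon\quad\text{for all }w.\tag{12}$$

Let $\rho=2^{-3j/4}$, and let $E$ be the event that $r_j$ and $r_{j-1}$ are both within $\rho$ of $r_J$. By (1), $\mathbb P(E^c)\le C2^{-j/2}$. The vector $b_jz_{j-1}\mathbf 1_{E^c}+a_j(z_j-z_{j-1})$ is bounded and has second moment $\lesssim2^{-j/2}$. By Fact 2, its estimation error is at most $\varepsilon/(10J)$.

The remaining contribution is $X_w=b_j\langle z_{j-1},w-u\rangle\mathbf 1_E$. We have $|X_w|\le4$, and (11) and (1) give $\mathbb E|X_w|\le C(\rho/\varepsilon)(B(w,u)+\varepsilon)$. Only $\lesssim2^{j/4}$ coordinates of $w$ enter $X_w$. For fixed $\zeta\in(0,1]$, Fact 2 on an $\varepsilon^2$-net bounds the estimation error, uniformly in $w$, by
$$\zeta\,\mathbb E|X_w|+\tilde O\big(2^{j/4}/(\zeta n_j)\big)+O(\varepsilon^2).$$
Take $\zeta=c\varepsilon/(J\rho)$. The middle term becomes $\tilde O(\varepsilon/\Lambda')$, and summing over $j$ proves (12).

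**Preconditioning.** Let $\hat F$ and $\hat B$ be the empirical versions of $F$ and $B$ on $\lceil\Lambda'\varepsilon^{-5/4}\rceil$ fully evaluated examples. The divergence of one example lies in $[0,4]$ and is $O(1/\varepsilon)$-Lipschitz in $(w,u)$. The dimension is $\lesssim\varepsilon^{-1/4}$. Fact 2 on an $\varepsilon^3$-net therefore gives, uniformly,
$$B\le2\hat B+\varepsilon,\qquad\hat B\le2B+\varepsilon.\tag{13}$$

Given $u$, approximately minimize $\langle\hat g,\cdot\rangle+4\hat B(\cdot,u)$ on the ball to find $u^+$ with
$$\langle\hat g+4\nabla\hat F(u^+)-4\nabla\hat F(u),\,u^+-w\rangle\le\varepsilon\quad\text{for all }w.$$
This condition can be checked from the gradient. By smoothness, it holds at every $c\varepsilon^3$-optimal point. The ellipsoid method finds such a point in $\tilde O(\varepsilon^{-1/2})$ steps, each taking time $\tilde O(\varepsilon^{-3/2})$.

**Finishing the proof.** Let $u^*$ minimize $F$ on the ball. Using (12), then the three-point identity for $\hat B$ and (13), we get
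$$\begin{aligned}
F(u^+)-F(u^*)&=\langle\nabla F(u),u^+-u^*\rangle+B(u^+,u)-B(u^*,u)\\
&\le\langle\hat g,u^+-u^*\rangle+\tfrac32B(u^+,u)-\tfrac12B(u^*,u)+2\varepsilon\\
&\le\tfrac{15}4\hat B(u^*,u)-4\hat B(u^*,u^+)+5\varepsilon.
\end{aligned}$$
The left side is nonnegative, so $\hat B(u^*,\cdot)$ contracts by a factor $15/16$ per iteration, up to an additive $O(\varepsilon)$. After $O(J)$ iterations, each with a fresh gradient estimate, it is $O(\varepsilon)$. The next iterate has $F(u^+)-F(u^*)=O(\varepsilon)$. Combining this with $|\tilde L-L|\lesssim\varepsilon$ and (H3) completes the proof. ∎
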